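\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SOS}{\mathrm{SOS}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\tB}{\tilde{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\title{Global robust control of bilinear Koopman surrogates:\\ A convex design that is lossless up to an arbitrarily small margin}
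\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Koopman-based methods describe an unknown nonlinear system by a discrete-time bilinear surrogate whose residual is bounded by $c_x\|x\|+c_u\|u\|$ with $c_x,c_u>0$. Str\"asser, Berberich, and Allg\"ower gave a sufficient sum-of-squares (SOS) condition for its global robust stabilization. We construct a hierarchy of convex SOS programs that has a feasible level if and only if $(c_x,c_u)$ is an interior point of the set of error bounds under which \emph{some} causal controller achieves global exponential stability. Overshoot and decay rate are recovered to arbitrary accuracy. States and inputs are unbounded, and the system matrices are arbitrary, although nongeneric ones require symbolic preprocessing. The controller switches among finitely many rational laws with one explicit denominator. Under a rank condition, which holds for generic single-input surrogates, the restriction to interior points disappears. For fixed dimensions and prescribed overshoot and rate, a second algorithm runs in time polynomial in the inverse accuracy and either returns a controller or rules out all controllers for a slightly tighter specification. Examples show that continuous controllers are not enough and that stabilizability on all bounded sets does not imply global stabilizability. The converse statements concern the uncertain surrogate; for the nonlinear system, the conditions are sufficient.
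\end{abstract}

\begin{IEEEkeywords}
Data-driven control, Koopman operator, bilinear systems, sum-of-squares optimization, converse theorems
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
A controller designed from data has to tolerate the error of the learned model. When a robust design fails, the model may be too inaccurate for any controller, or the design may simply be conservative. Only the first case calls for new data or a new model, and a sufficient condition cannot tell the two apart.

The Koopman operator~\cite{koopman} provides a setting in which this question is precise. For control-affine systems, it leads to bilinear surrogate models in lifted coordinates. Under suitable assumptions, the SafEDMD method~\cite{safedmd} bounds their residual proportionally to the lifted state and the input; see~\cite{overview} for a survey. Controller design thereby becomes a robust stabilization problem for a bilinear system.

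Building on the nominal design in~\cite{vatani}, Str\"asser, Berberich, and Allg\"ower~\cite[Thm.~2]{source} obtained a globally stabilizing rational controller for this problem from a sum-of-squares (SOS) program. Their condition uses a quadratic Lyapunov function, a quadratic over-approximation of the error bound, and a denominator that must be fixed to obtain convexity. The subsequent min-max and set-membership designs~\cite{xie25,xie26} keep the quadratic Lyapunov function and the fixed denominator. Contraction metrics have been used for constrained predictive control~\cite{higuchi}. All these conditions are sufficient only, and~\cite{hanna} shows, in continuous time, how restrictive quadratic functions can be. Converse results exist on bounded sets, for polynomial Lyapunov functions~\cite{peet} and for robustly complete abstractions~\cite{liu}. They do not cover the global problem, in which both the inputs and the input gain are unbounded.

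In this paper, we replace~\cite[Thm.~2]{source} by a convex condition that is also necessary, up to an arbitrarily small margin. The comparison class consists of all causal controllers, including discontinuous ones with unlimited memory. If one of them achieves a given overshoot and decay rate globally, then our SOS hierarchy certifies every smaller $c_x$ with every larger overshoot and rate (Theorem~\ref{thm:main}). The constraints are explicit for almost all systems and otherwise require quantifier elimination. Under a rank condition, no margin in the error bound is needed (Proposition~\ref{prop:explicit}). For fixed dimensions and prescribed overshoot and rate, we also solve the global problem to accuracy $\eps$ in time polynomial in $1/\eps$, including the detection of infeasibility (Theorem~\ref{thm:poly}).

The main step is to parametrize the input through the orthogonal projector onto the graph of the state-dependent input matrix. This yields a universal denominator, as well as a compactification of the state space that retains the control authority at infinity. The compactification is a real version of the graph construction of algebraic geometry~\cite[Sec.~18.1]{fulton}. Several further ideas are borrowed. Convexity through a reciprocal or exponential transform underlies density functions~\cite{prajna} and linearly solvable control~\cite{todorov}, and sums of high powers replace a maximum in~\cite{blondel}. Lemma~\ref{lem:finite} is a variant of the finite-step Lyapunov argument, cf.~\cite{noroozi}. Scale-invariant partitions, as in Theorem~\ref{thm:poly}, appear in~\cite{tarraf,ren}.

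Section~\ref{sec:setting} defines the problem. Section~\ref{sec:bilinear} contains the results for bilinear systems, and Section~\ref{sec:koopman} transfers the guarantees to nonlinear systems. Two examples follow in Section~\ref{sec:examples}, and Section~\ref{sec:conclusion} lists what remains open.

\emph{Notation:}
The Euclidean and spectral norms are denoted by $\|\cdot\|$, the unit sphere by $\mathbb{S}^{n-1}$, and the unit vectors by $e_i$. We use three facts from~\cite[Ch.~2]{bcr}. First, closures of semialgebraic sets, as well as finite-valued infima and suprema of semialgebraic families, are semialgebraic (Tarski--Seidenberg). Second, a bounded semialgebraic function on $(0,\infty)$ has limits at $0$ and $\infty$. Third, a compact semialgebraic set $\cY$ is a finite union of pieces $\{g_1\geq0,\dots,g_s\geq0\}$ with polynomials $g_i$. We always include a redundant ball constraint in each piece. We write $f\in\SOS[\cY,2\alpha]$ if, for each piece, $f=s_0+\sum_is_ig_i$ with SOS polynomials $s_i$ of degree at most $2\alpha$. This semidefinite constraint implies $f\geq0$ on $\cY$. Conversely, by Putinar's theorem~\cite{putinar}, a polynomial that is positive on $\cY$ lies in $\SOS[\cY,2\alpha]$ for all large $\alpha$.

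\section{Problem setting}\label{sec:setting}
Let the unknown system
\begin{equation}\label{eq:nonlinear}
\dot x=f(x)+\sum_{i=1}^m g_i(x)u_i,\qquad f(0)=0,
\end{equation}
with $x\in\R^n$ and $u\in\R^m$ be sampled with period $\Delta t$ under piecewise constant inputs. Take a lifting $\Phi:\R^n\to\R^N$ with $\Phi(0)=0$ whose first $n$ components are $x$. SafEDMD computes matrices $A,B_0,\tB$ from data, leading to a model
\begin{equation}\label{eq:lifted}
\Phi(x_{k+1})=A\Phi(x_k)+B_0u_k+\tB(u_k\otimes\Phi(x_k))+r_k,\qquad \|r_k\|\leq c_x\|\Phi(x_k)\|+c_u\|u_k\|.
\end{equation}
As in~\cite{source}, we first treat the case $\Phi(x)=x$. With $E(x)=\tB(I_m\otimes x)$ and $B(x)=B_0+E(x)$, it reads
\begin{equation}\label{eq:system}
x_{k+1}\in F_c(x_k,u_k),\qquad F_c(x,u)=\{Ax+B(x)u+r:\ \|r\|\leq c_x\|x\|+c_u\|u\|\}.
\end{equation}
Here, $c=(c_x,c_u)\in(0,\infty)^2$, and we abbreviate $c^\eps=(c_x+\eps,c_u)$. A \emph{causal controller} is an arbitrary sequence of maps $u_k=\pi_k(x_0,\dots,x_k)$.

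\begin{definition}
Let $M\geq1$ and $\lambda\in(0,1)$. A controller \emph{achieves} $(c,M,\lambda)$ if all closed-loop trajectories of~\eqref{eq:system} satisfy
\begin{equation}\label{eq:ges}
\|x_k\|\leq M\lambda^k\|x_0\|\qquad\text{for all }x_0\in\R^n,\ k\geq0.
\end{equation}
The triple is \emph{achievable} if some causal controller achieves it. The set $\cC$ of \emph{tolerable error bounds} consists of all $c$ that belong to an achievable triple.
\end{definition}

Decreasing $c_x$ or $c_u$ preserves membership in $\cC$. In~\cite{source}, the residual is a fixed unknown function $r(x,u)$. For static feedback, requiring~\eqref{eq:ges} for all such functions gives the same notion. Indeed, a trajectory of~\eqref{eq:system} is generated by a fixed function up to its first repeated state, and a repeated nonzero state yields a periodic orbit. Our aim is a convex design that exhausts the interior of $\cC$.

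\section{Lossless SOS-based controller design for bilinear systems}\label{sec:bilinear}
We first show that finitely many rational laws can replace any causal controller. We then derive the SOS program, make its constraints explicit, and address complexity.

\subsection{Rational laws with a fixed denominator}
Let $\nu=n+m$ and
\[
G(x)=\begin{bmatrix}B(x)\\ I_m\end{bmatrix},\qquad \Pi(x)=G(x)\big(G(x)^\top G(x)\big)^{-1}G(x)^\top .
\]
Thus, $\Pi(x)$ is the orthogonal projector onto the graph of $B(x)$. For $K\in\R^{\nu\times n}$, define
\begin{equation}\label{eq:laws}
\mu_K(x)=\big(I_m+B(x)^\top B(x)\big)^{-1}G(x)^\top Kx,\qquad\text{so that}\qquad G(x)\mu_K(x)=\Pi(x)Kx .
\end{equation}
These laws belong to the rational class of~\cite{source}. Their common denominator is $\det(I_m+B(x)^\top B(x))\geq1$, which has degree at most $2m$. For an integer $p\geq1$, we use the gains
\[
\cK_p=\{\xi e_i^\top:\ \xi\in p^{-1}\mathbb{Z}^\nu,\ \|\xi\|_\infty\leq p,\ 1\leq i\leq n\}.
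\]
Note that $|\cK_p|\leq n(2p^2+1)^\nu$ and $\|G(x)\mu_K(x)\|\leq\sqrt\nu\,p\|x\|$ for $K\in\cK_p$. Finally, let
\[
(T_cV)(x)=\inf_{u\in\R^m}\ \sup_{y\in F_c(x,u)}V(y).
\]

\begin{lemma}\label{lem:value}
If $(c,M,\lambda)$ is achievable, then there is a function $V^*$ with $\|x\|\leq V^*(x)\leq M\|x\|$ and $T_cV^*\leq\lambda V^*$.
\end{lemma}
\begin{proof}
Let $V^\pi(x)$ be the supremum of $\lambda^{-k}\|x_k\|$ over all $k$ and all trajectories from $x$ under the controller $\pi$. Then $V^*=\inf_\pi V^\pi$ satisfies the two bounds. For $y\in F_c(x,\pi_0(x))$, the shifted controller $\pi_{k+1}(x,\cdot)$ shows that $V^*(y)\leq\lambda V^\pi(x)$. Hence $T_cV^*\leq\lambda V^\pi$ for every $\pi$.
\end{proof}

The function $V^*$ has no evident regularity. The next lemma replaces it by the result of finitely many operations.

\begin{lemma}\label{lem:finite}
Let $T$ be a monotone operator on nonnegative functions on $\R^n$ with $T(aV)=aTV$ for $a>0$. Let $\rho(0)=0$ and $\rho>0$ elsewhere. Suppose that some $W$ satisfies $\rho\leq W\leq M\rho$ and $TW\leq\lambda W$. For $\hat M>M$ and $\hat\lambda>\lambda$, set
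\begin{equation}\label{eq:iteration}
V_0=\hat M\rho,\qquad V_{j+1}=\min\big\{V_j,\ \max\{\rho,\ \hat\lambda^{-1}TV_j\}\big\}.
\end{equation}
If $\hat M(\lambda/\hat\lambda)^H\leq1$, then $\rho\leq V_H\leq W$ and $TV_H\leq\hat\lambda V_H$.
\end{lemma}
\begin{proof}
By induction, $\rho\leq V_j\leq\max\{1,\hat M(\lambda/\hat\lambda)^j\}W$, so $V_H\leq W$. For $x\neq0$, this gives $V_H(x)<V_0(x)$. Hence $V_H(x)=\max\{\rho(x),\hat\lambda^{-1}TV_j(x)\}$ for some $j<H$. Since $V_j\geq V_H$, we get $\hat\lambda V_H(x)\geq TV_H(x)$. At the origin, $TV_H(0)\leq TW(0)=0$.
\end{proof}

\begin{lemma}\label{lem:laws}
Let $\eps>0$ and $\lambda<\hat\lambda\leq1$. Suppose that $\|x\|\leq V(x)\leq M\|x\|$ and $T_{c^\eps}V\leq\lambda V$. Let
\begin{equation}\label{eq:p0}
C=\|A\|+M+M/c_u,\qquad p\geq\max\{\sqrt n\,C,\ 2\sqrt\nu\,(1+c_u)/\eps\}.
\end{equation}
Then, for every $x\neq0$, there is $K\in\cK_p$ such that
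\[
V(y')\leq\hat\lambda V(x)\quad\text{whenever}\quad y\in F_c(x,\mu_K(x)),\quad \|y'-y\|\leq\tfrac{\eps}{2M}\|y\|.
\]
\end{lemma}
\begin{proof}
Choose $u$ with $V\leq\hat\lambda V(x)$ on $F_{c^\eps}(x,u)$. All points of this ball have norm at most $M\|x\|$. Thus $\|Ax+B(x)u\|+c_u\|u\|\leq M\|x\|$, and therefore
\begin{equation}\label{eq:inputbound}
\|G(x)u\|\leq\|B(x)u\|+\|u\|\leq C\|x\|.
\end{equation}
Pick $i$ with $|e_i^\top x|\geq\|x\|/\sqrt n$. The vector $G(x)u/(e_i^\top x)$ has norm at most $p$. Round it toward zero to $\xi\in p^{-1}\mathbb{Z}^\nu$, and let $K=\xi e_i^\top\in\cK_p$. By~\eqref{eq:laws},
\[
\|G(x)(\mu_K(x)-u)\|=\|\Pi(x)(Kx-G(x)u)\|\leq\frac{\sqrt\nu}{p}\|x\|\leq\frac{\eps\|x\|}{2(1+c_u)} .
\]
This bounds both $\|B(x)(\mu_K(x)-u)\|$ and $\|\mu_K(x)-u\|$. Comparing centers and radii gives $F_c(x,\mu_K(x))\subseteq F_{c^{\eps/2}}(x,u)$. For $y,y'$ as in the statement, we obtain $\|y\|\leq M\|x\|$ and $\|y'-y\|\leq\eps\|x\|/2$. Hence $y'\in F_{c^\eps}(x,u)$.
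\end{proof}

The bound~\eqref{eq:p0} does not depend on $x$, $B_0$, or $\tB$. This uniformity is what makes a global result possible.

\subsection{The SOS program}
For $x\neq0$, we use the bounded coordinates
\[
\zeta(x)=(\theta,\tau,\Pi)=\Big(\frac{x}{\|x\|},\ \frac{\|x\|}{1+\|x\|},\ \Pi(x)\Big).
\]
Let $\cS=\mathbb{S}^{n-1}\times[0,1]$, and let $\cZ$ be the closure of $\{\zeta(x):x\neq0\}$. The set $\cZ$ is compact and semialgebraic, and it depends only on $B_0$ and $\tB$. We fix a description of it by pieces. The coordinate $\Pi$ is needed because $\Pi(x)$ can have many limits as $x$ tends to infinity with a given limiting direction.

For $\zeta\in\cZ$, split $\Pi K\theta$ into $b_K(\zeta)\in\R^n$ and $u_K(\zeta)\in\R^m$. At $\zeta=\zeta(x)$, we have $B(x)\mu_K(x)=\|x\|b_K$ and $\mu_K(x)=\|x\|u_K$. Writing a successor of $x$ as $\|x\|\sigma\eta$ with $\|\eta\|=1$ leads to the compact set
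\begin{align*}
\cT_K=\big\{(\zeta,\eta,\tau_+,\sigma,\omega):\ &\zeta\in\cZ,\quad(\eta,\tau_+)\in\cS,\quad\sigma\geq0,\quad\omega\geq0,\quad\omega^2=\|u_K(\zeta)\|^2,\\
&\tau_+(1-\tau+\sigma\tau)=\sigma\tau,\quad\|\sigma\eta-A\theta-b_K(\zeta)\|^2\leq(c_x+c_u\omega)^2\big\}.
\end{align*}
We search for polynomials $w(\theta,\tau)$ and $q_K(\zeta)$, $K\in\cK_p$, of degree at most $2\alpha$ such that
\begin{subequations}\label{eq:sos}
\begin{align}
w-1,\quad M^p-w&\in\SOS[\cS,2\alpha],\label{eq:sosa}\\
\lambda^p\sum_{K\in\cK_p}q_K(\zeta)-|\cK_p|\,w(\theta,\tau)&\in\SOS[\cZ,2\alpha],\label{eq:sosb}\\
w(\eta,\tau_+)-\sigma^pq_K(\zeta)&\in\SOS[\cT_K,2\alpha]\quad\text{for all }K\in\cK_p.\label{eq:sosc}
\end{align}
\end{subequations}
These conditions are jointly affine in all unknowns. Our main result holds for arbitrary $A$, $B_0$, and $\tB$.

\begin{theorem}\label{thm:main}
Let $c_x,c_u>0$, $M\geq1$, and $\lambda\in(0,1)$.
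\begin{enumerate}
\item[(a)] If~\eqref{eq:sos} is feasible, then $c$ is an interior point of $\cC$, and the feedback
\begin{equation}\label{eq:controller}
\mu(x)=\mu_{K(x)}(x),\qquad K(x)\in\operatorname*{arg\,max}_{K\in\cK_p}q_K(\zeta(x)),\qquad\mu(0)=0,
\end{equation}
achieves $(c,M,\lambda)$.
\item[(b)] Suppose that a causal controller achieves $(c^\eps,M',\lambda')$ for some $\eps>0$, $M'<M$, and $\lambda'<\lambda$. Then, for every sufficiently large $p$, the program~\eqref{eq:sos} is feasible for all sufficiently large $\alpha$.
\end{enumerate}
In particular,~\eqref{eq:sos} is feasible for some $M,\lambda,p,\alpha$ if and only if $c$ is an interior point of $\cC$.
\end{theorem}

\begin{proof}
(a) Let $V(x)=\|x\|\,w(\theta,\tau)^{-1/p}$ and $V(0)=0$. By~\eqref{eq:sosa}, $\|x\|/M\leq V(x)\leq\|x\|$. Fix $x\neq0$ and $K=K(x)$. A maximum is at least the mean, so~\eqref{eq:sosb} gives $q_K(\zeta(x))\geq\lambda^{-p}w(\theta,\tau)$. Every $y\in F_c(x,\mu(x))\setminus\{0\}$ defines a point of $\cT_K$ through
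\[
\zeta=\zeta(x),\quad\eta=\frac{y}{\|y\|},\quad\tau_+=\frac{\|y\|}{1+\|y\|},\quad\sigma=\frac{\|y\|}{\|x\|},\quad\omega=\frac{\|\mu(x)\|}{\|x\|}.
\]
Hence~\eqref{eq:sosc} yields $w(\eta,\tau_+)\geq(\sigma/\lambda)^pw(\theta,\tau)$, which is $V(y)\leq\lambda V(x)$. The same inequality is trivial for $y=0$, and the origin is invariant. This proves~\eqref{eq:ges}.

With $\varphi=w^{-1/p}$, the gradient of $V$ at $x\neq0$ is $\varphi\theta+(I-\theta\theta^\top)\nabla_\theta\varphi+\tau(1-\tau)(\partial_\tau\varphi)\theta$. It is bounded, so $V$ has a global Lipschitz constant $L_V$. If both $c_x$ and $c_u$ grow by $\beta$, the decrease therefore persists with the factor $\lambda+\beta L_VM(1+\sqrt\nu p)$. This factor is below one for small $\beta$, so $c$ is an interior point of $\cC$.

(b) Fix $\lambda'<\lambda_1<\lambda_2<\lambda$. Let $p$ satisfy~\eqref{eq:p0} with $M'$ in place of $M$, as well as
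\begin{equation}\label{eq:plarge}
(\lambda/\lambda_2)^p>2|\cK_p|.
\end{equation}
Both conditions hold for all large $p$, since $|\cK_p|$ grows polynomially.

\emph{Step 1: A Lipschitz semialgebraic Lyapunov function.}
Lemmas~\ref{lem:value} and~\ref{lem:finite}, with $T=T_{c^\eps}$ and $\rho=\|\cdot\|$, give a function $V$ with $\|x\|\leq V(x)\leq M'\|x\|$ and $T_{c^\eps}V\leq\lambda_1V$. Each step of~\eqref{eq:iteration} preserves semialgebraicity, so $V$ is semialgebraic. Let $\delta=\eps/(2M')$ and $L=M'(1+1/\delta)$, and consider the classical Pasch--Hausdorff envelope
\[
U(y)=\sup_{y'\in\R^n}\big(V(y')-L\|y'-y\|\big).
\]
The term in the supremum is at most $M'\|y\|-(M'/\delta)\|y'-y\|$. Hence $V(y)\leq U(y)\leq M'\|y\|$, and only points with $\|y'-y\|\leq\delta\|y\|$ contribute. Moreover, $U$ is $L$-Lipschitz and semialgebraic. Lemma~\ref{lem:laws} gives
\begin{equation}\label{eq:Udecrease}
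\min_{K\in\cK_p}\ \max_{y\in F_c(x,\mu_K(x))}U(y)\leq\lambda_2V(x)\leq\lambda_2U(x)\qquad\text{for all }x\neq0 .
\end{equation}

\emph{Step 2: Extension to the origin and to infinity.}
For $0<\tau<1$, set $R=\tau/(1-\tau)$ and $v(\theta,\tau)=U(R\theta)/R\in[1,M']$. For fixed $\theta$, this is a bounded semialgebraic function of $R$, so it converges as $\tau\to0$ and as $\tau\to1$. The convergence is uniform in $\theta$, because every $v(\cdot,\tau)$ is $L$-Lipschitz. Thus $v$ extends continuously to $\cS$. Define
\begin{equation}\label{eq:Ubar}
\bar U(y,\tau)=\|y\|\,v\Big(\frac{y}{\|y\|},\ \frac{\tau\|y\|}{1-\tau+\tau\|y\|}\Big),\qquad\bar U(0,\tau)=0 .
\end{equation}
This function is continuous on $\R^n\times[0,1]$, and $\bar U(y,\tau)=U(Ry)/R$ for $0<\tau<1$. Therefore,
\[
h_K(\zeta)=\max_{\|e\|\leq1}\bar U\big(A\theta+b_K(\zeta)+(c_x+c_u\|u_K(\zeta)\|)e,\ \tau\big)
\]
is continuous on $\cZ$. It satisfies $h_K\geq c_x$, since $v\geq1$. Dividing~\eqref{eq:Udecrease} by $\|x\|$ gives
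\begin{equation}\label{eq:hK}
\min_{K\in\cK_p}h_K(\zeta)\leq\lambda_2v(\theta,\tau)
\end{equation}
at all points $\zeta(x)$. By density,~\eqref{eq:hK} holds on $\cZ$.

\emph{Step 3: Polynomial certificates.}
Let $\gamma=\sqrt{MM'}$, and consider the continuous functions
\[
w^\circ=(\gamma/v)^p,\qquad q_K^\circ=\tfrac12(\gamma/h_K)^p .
\]
We check that they make all left-hand sides in~\eqref{eq:sos} positive on the respective sets. First, $M'<\gamma<M$ gives $1<w^\circ<M^p$. Second,~\eqref{eq:hK} and~\eqref{eq:plarge} give
\[
\lambda^p\sum_Kq_K^\circ\geq\tfrac12(\lambda/\lambda_2)^pw^\circ>|\cK_p|\,w^\circ .
\]
Third, at a point of $\cT_K$ with $\sigma>0$, we have $\sigma v(\eta,\tau_+)=\bar U(\sigma\eta,\tau)\leq h_K(\zeta)$. Thus $\sigma^pq_K^\circ(\zeta)\leq\frac12w^\circ(\eta,\tau_+)$, which also holds for $\sigma=0$.

All sets are compact. By the Weierstrass theorem, $w^\circ$ and $q_K^\circ$ can therefore be replaced by polynomials without losing strict positivity. Putinar's theorem then gives~\eqref{eq:sos} for all large $\alpha$.

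Finally, an interior point $c$ of $\cC$ has $c^\eps\in\cC$ for some $\eps>0$, so the last claim follows from (a) and (b).
\end{proof}

Theorem~\ref{thm:main} covers every system and error bound certified by~\cite[Thm.~2]{source}. The proof of that theorem provides a quadratic Lyapunov function, whose square root is a norm that contracts in closed loop by a factor below one. The contraction survives an additional residual of size $\eps\|x\|$ for small $\eps$. Hence $c^\eps\in\cC$, and part (b) applies. The inclusion is strict by Section~\ref{sec:ex1}.

\subsection{Explicit constraints and removal of the margin}
For rational data, a description of $\cZ$ by pieces can always be computed. For instance, one may enumerate candidates with algebraic coefficients and test them by quantifier elimination. For almost all systems, this is unnecessary. Let $\bar B=(1-\tau)B_0+\tau E(\theta)$, and let $\cZ_0$ be the set of all $(\theta,\tau,\Pi)$ with $(\theta,\tau)\in\cS$ and
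\begin{equation}\label{eq:Z0}
\Pi=\Pi^\top=\Pi^2,\quad\tr\Pi=m,\quad(I_\nu-\Pi)\begin{bmatrix}\bar B\\(1-\tau)I_m\end{bmatrix}=0,\quad\begin{bmatrix}(1-\tau)I_n&-\bar B\end{bmatrix}\Pi=0 .
\end{equation}
For given $\theta$, partition $n\times m$ matrices $X$ into blocks $X_{ij}$ according to
\[
\R^m=(\ker E(\theta))^\perp\oplus\ker E(\theta),\qquad\R^n=\im E(\theta)\oplus(\im E(\theta))^\perp .
\]
We call $\tB$ \emph{transversal} if, for every $\theta\in\mathbb{S}^{n-1}$, the linear map $y\mapsto E(y)_{22}$ is surjective.

\begin{proposition}\label{prop:explicit}
\leavevmode
\begin{enumerate}
\item[(a)] We have $\cZ\subseteq\cZ_0$, with equality if $\tB$ is transversal. Lebesgue-almost every $\tB$ is transversal.
\item[(b)] Suppose that $E(\theta)$ has full column rank for all $\theta\neq0$, e.g., $m=1$ and $\tB$ is invertible. Then $\cZ=\cZ_0$ and $\cC$ is open. Hence,~\eqref{eq:sos} is feasible for some $M,\lambda,p,\alpha$ if and only if $c\in\cC$.
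\end{enumerate}
\end{proposition}
\begin{proof}
(a) At $\zeta(x)$, we have $\bar B=(1-\tau)B(x)$, so $\zeta(x)\in\cZ_0$. Since $\cZ_0$ is closed, $\cZ\subseteq\cZ_0$. For $\tau<1$, the equations~\eqref{eq:Z0} determine $\Pi$ uniquely, so the two sets agree there.

Now let $\tB$ be transversal and $(\theta,1,\Pi)\in\cZ_0$. Then $\cL=\im\Pi$ has dimension $m$ and satisfies
\[
\im E(\theta)\times\{0\}\subseteq\cL\subseteq\R^n\times\ker E(\theta).
\]
Thus $\cL=(\im E(\theta)\times\{0\})\oplus\cL'$, where $\cL'\subseteq(\im E(\theta))^\perp\times\ker E(\theta)$ has the same dimension as $\ker E(\theta)$. Graphs of linear maps $S:\ker E(\theta)\to(\im E(\theta))^\perp$ are dense among such subspaces. As $\cZ$ is closed, we may assume that $\cL'$ is the graph of some $S$.

The Schur complement $\Sigma(X)=X_{22}-X_{21}X_{11}^{-1}X_{12}$ vanishes at $E(\theta)$, where its differential is $X\mapsto X_{22}$. By transversality and the implicit function theorem, there are $\vartheta_\beta\to\theta$ as $\beta\downarrow0$ such that $X=E(\vartheta_\beta)+\beta B_0$ satisfies $\Sigma(X)=\beta S$. For $x_\beta=\vartheta_\beta/\beta$, we have $B(x_\beta)=X/\beta$. Since $X\to E(\theta)$, we obtain in block coordinates
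\[
G(x_\beta)\begin{bmatrix}\beta I&-X_{11}^{-1}X_{12}\\0&I\end{bmatrix}
=\begin{bmatrix}X_{11}&0\\X_{21}&S\\ \beta I&-X_{11}^{-1}X_{12}\\0&I\end{bmatrix}
\longrightarrow\begin{bmatrix}E(\theta)_{11}&0\\0&S\\0&0\\0&I\end{bmatrix}.
\]
The limit has full column rank and image $\cL$. Hence $\zeta(x_\beta)\to(\theta,1,\Pi)$, which proves $\cZ=\cZ_0$.

The map $(y,\tB)\mapsto E(y)$ is a submersion for $y\neq0$. By the parametric transversality theorem~\cite[Ch.~2]{guillemin}, for almost every $\tB$, the map $E$ on $\R^n\setminus\{0\}$ is transversal to each manifold of matrices of fixed rank. The tangent space of that manifold at $E(\theta)$ is $\{X:X_{22}=0\}$, so such a $\tB$ is transversal in our sense.

(b) Transversality holds trivially. Let $(c,M,\lambda)$ be achievable, and let $V^*$ be as in Lemma~\ref{lem:value}. Let $T_c^\circ$ be $T_c$ restricted to inputs with $\|G(x)u\|\leq C\|x\|$, where $C$ is fixed by~\eqref{eq:p0}. The derivation of~\eqref{eq:inputbound} also applies for $\eps=0$. It gives $T_c^\circ V^*\leq\lambda_1V^*$ for any $\lambda_1\in(\lambda,1)$.

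Call $U$ \emph{regular} if $U(x)=\|x\|v(\theta,\tau)$ with $v$ continuous on $\cS$. By assumption, $[\bar B^\top\ \ (1-\tau)I_m]^\top$ has full column rank on all of $\cS$. Hence $\Pi$ is a continuous function of $(\theta,\tau)\in\cS$. For regular $U$, with $\bar U$ as in~\eqref{eq:Ubar} and $\Pi\xi$ split into $b_\xi\in\R^n$ and $u_\xi\in\R^m$, we have
\[
\frac{(T_c^\circ U)(x)}{\|x\|}=\min_{\|\xi\|\leq C}\ \max_{\|e\|\leq1}\bar U\big(A\theta+b_\xi+(c_x+c_u\|u_\xi\|)e,\ \tau\big).
\]
The right-hand side is jointly continuous in $(\theta,\tau)\in\cS$ and $c$. Thus~\eqref{eq:iteration} with $T=T_c^\circ$ and $\rho=\|\cdot\|$ preserves regularity. Lemma~\ref{lem:finite} gives a regular $V$ with $\|x\|\leq V(x)\leq M\|x\|$ and $T_c^\circ V\leq\lambda_2V$ for some $\lambda_2<1$. By compactness of $\cS$, we get $T_{c'}^\circ V\leq\frac12(1+\lambda_2)V$ for all $c'$ near $c$. Applying a minimizing input at each state shows $c'\in\cC$.
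\end{proof}

The proof of Theorem~\ref{thm:main}(a) only uses that $\cZ$ contains all points $\zeta(x)$. Thus, a solution computed with $\cZ_0$ is valid for every system, whether transversal or not.

\subsection{Polynomial-time design in fixed dimension}
Theorem~\ref{thm:main} gives no bound on $\alpha$, so an infeasible level does not rule out a controller. The following result settles this question for a prescribed overshoot and rate. It uses the same rational laws and needs no description of $\cZ$.

\begin{theorem}\label{thm:poly}
Fix $n$ and $m$. There is an algorithm that takes rational $A,B_0,\tB$, $c_x,c_u>0$, $M\geq1$, $\lambda\in(0,1)$, and $\eps\in(0,1-\lambda)$, and either
\begin{enumerate}
\item[(i)] returns a static feedback that switches among finitely many laws~\eqref{eq:laws} and achieves $(c,M+\eps,\lambda+\eps)$, or
\item[(ii)] correctly reports that no causal controller achieves $(c^\eps,M,\lambda)$.
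\end{enumerate}
Its running time is polynomial in the bit length of the input and in $\|A\|$, $M$, $c_u$, $1/c_u$, and $1/\eps$.
\end{theorem}
\begin{proof}
Let $\delta=\eps/(7M)$, and choose $p$ of polynomial magnitude satisfying~\eqref{eq:p0}. Using a rational cubic grid, partition $\{1\leq\|x\|_\infty<2\}$ into polynomially many sets $Q_i$ of diameter at most $\delta/2$. The \emph{cells} $2^\ell Q_i$, $\ell\in\mathbb{Z}$, partition $\R^n\setminus\{0\}$. We write $[x]$ for the cell of $x$ and set $[0]=\{0\}$. Choose rational $\rho_i$ with $\|x\|\leq\rho_i\leq(1+\delta)\|x\|$ on $Q_i$. Let $\rho=2^\ell\rho_i$ on $2^\ell Q_i$, $\rho(0)=0$, and
\[
(\hat TV)(x)=\sup_{x'\in[x]}\ \min_{K\in\cK_p}\ \sup_{y\in F_c(x',\mu_K(x'))}V(y).
\]
The algorithm performs $H=\lceil2\hat M/\eps\rceil$ steps of~\eqref{eq:iteration} with $T=\hat T$, $\hat M=(1+\delta)^2M$, and $\hat\lambda=\lambda+\eps$. It answers (i) if $\hat TV_H\leq\hat\lambda V_H$, and (ii) otherwise.

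\emph{Correctness.}
Suppose that the test succeeds. At each $x$, select a gain minimizing the supremum of $V_H$ over $F_c(x,\mu_K(x))$. Then $V_H$ decreases by the factor $\hat\lambda$. Since $\|x\|\leq V_H(x)\leq(1+\delta)^3M\|x\|\leq(M+\eps)\|x\|$, statement (i) holds.

Conversely, suppose that $(c^\eps,M,\lambda)$ is achievable, with $V^*$ from Lemma~\ref{lem:value}. The function $W(x)=(1+\delta)\sup_{[x]}V^*$ satisfies $\rho\leq W\leq(1+\delta)M\rho$. Each cell $[y]$ has diameter at most $\delta\|y\|$, so Lemma~\ref{lem:laws} gives $\hat TW\leq(\lambda+\eps/2)W$. Further, $(\lambda+\eps/2)/\hat\lambda\leq1-\eps/2$ and $\hat M(1-\eps/2)^H\leq1$. By Lemma~\ref{lem:finite}, the test succeeds.

\emph{Reduction to polynomially many cells.}
Every $V_j$ is constant on cells and lies between $\rho$ and $\hat M\rho$. Let $x\in Q_i$ and $R=2^\ell$. The ball $F_c(Rx,\mu_K(Rx))$ contains a point of norm at least $c_xR$, and all its points have norm at most
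\[
2\sqrt n\,\big(\|A\|+c_x+(1+c_u)\sqrt\nu p\big)R .
\]
On $2^kRQ_{i'}$, we have $V_j\leq4\sqrt n\,\hat M2^kR$. Hence only cells $2^kRQ_{i'}$ with $|k|\leq D$ matter for the supremum of $V_j$ over the ball, where $D$ is polynomially bounded and independent of $R$. For real $R>0$, define
\[
\Lambda(R,x)=\{(K,i',k):\ |k|\leq D,\ F_c(Rx,\mu_K(Rx))\cap2^kRQ_{i'}\neq\emptyset\},\qquad\cP_i(R)=\{\Lambda(R,x):x\in Q_i\}.
\]
Then
\begin{equation}\label{eq:table}
(\hat TV_j)(2^\ell Q_i)=\max_{\Lambda\in\cP_i(2^\ell)}\ \min_{K\in\cK_p}\ \max_{(i',k):\,(K,i',k)\in\Lambda}V_j(2^{\ell+k}Q_{i'}).
\end{equation}
There are polynomially many statements of the form $(K,i',k)\in\Lambda(R,x)$ or $x\in Q_i$. Each is a first-order formula with coefficients of polynomial bit length. Its degrees and its number of variables are bounded in terms of $n$ and $m$. For a fixed number of variables, quantifier elimination and cylindrical algebraic decomposition take polynomial time~\cite[Ch.~11]{bpr}. We can therefore compute a cylindrical decomposition of the $(R,x)$-space, with base coordinate $R$, on whose parts all these statements have constant truth values.

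This splits the $R$-axis into polynomially many points and intervals. On each of them, all $\cP_i(R)$ are constant, known, and of polynomial size. The breakpoints are roots of integer polynomials with coefficients of polynomial bit length. By Cauchy's root bound, the positive ones lie in $(2^{-\ell_0},2^{\ell_0})$ for a polynomially bounded $\ell_0$.

By~\eqref{eq:table} and induction, $2^{-\ell}V_j(2^\ell Q_i)$ is independent of $\ell$ for $\ell\geq\ell_0+jD$, and likewise for $\ell\leq-\ell_0-jD$. The iteration and the test thus only require the cells with $|\ell|\leq\ell_0+(H+1)D$. All values that occur have the form $2^\ell\rho_i\hat\lambda^{-j}$ or $2^\ell\rho_i\hat M\hat\lambda^{-j}$ with $j\leq H$, so they have polynomial bit length.
\end{proof}

The exponent of the running time grows with $n$ and $m$, and $|\cK_p|$ is exponential in $n+m$. The results determine what can be certified. We do not claim that either method is practical for large liftings.

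\section{Koopman-based control via switched rational feedback}\label{sec:koopman}
We now return to the nonlinear system~\eqref{eq:nonlinear} and apply the design to the lifted state. Data-driven error bounds usually hold only on a region, which we include in the assumption.

\begin{assumption}\label{ass:bound}
There are $R_x,R_u\in(0,\infty]$ with the following property. Whenever $\|x_k\|\leq R_x$ and $\|u_k\|\leq R_u$, the solution of~\eqref{eq:nonlinear} exists over the sampling interval and satisfies~\eqref{eq:lifted}.
\end{assumption}

Conditions under which such a bound holds with high probability are given in~\cite{safedmd}.

\begin{corollary}\label{cor:koopman}
Let Assumption~\ref{ass:bound} hold, and let~\eqref{eq:sos} be feasible for the matrices in~\eqref{eq:lifted}, with $N$ in place of $n$. Apply
\begin{equation}\label{eq:sampled}
u(t)=\mu(\Phi(x_k)),\qquad t\in[k\Delta t,(k+1)\Delta t),
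\end{equation}
with $\mu$ from~\eqref{eq:controller} and $x_k=x(k\Delta t)$. If $M\|\Phi(x_0)\|\leq\min\{R_x,\ R_u/(p\sqrt{N+m})\}$, then
\[
\|x_k\|\leq\|\Phi(x_k)\|\leq M\lambda^k\|\Phi(x_0)\|\qquad\text{for all }k\geq0 .
\]
For $R_x=R_u=\infty$, this holds for every initial state.
\end{corollary}
\begin{proof}
Let $z_k=\Phi(x_k)$, and let $V$ be as in the proof of Theorem~\ref{thm:main}(a). Suppose that $V(z_k)\leq\lambda^kV(z_0)$. Then $\|x_k\|\leq\|z_k\|\leq M\lambda^k\|z_0\|\leq R_x$ and $\|u_k\|\leq p\sqrt{N+m}\,\|z_k\|\leq R_u$. Assumption~\ref{ass:bound} gives $z_{k+1}\in F_c(z_k,\mu(z_k))$, so $V(z_{k+1})\leq\lambda^{k+1}V(z_0)$.
\end{proof}

For a given surrogate, no design that globally exponentially stabilizes the uncertain model~\eqref{eq:system} can tolerate error bounds outside the closure of the set reached by our hierarchy. This does not make the condition necessary for~\eqref{eq:nonlinear}, whose lifted state remains in the image of $\Phi$. Algorithm~\ref{alg:design} collects the steps. Its search terminates under the hypothesis of Theorem~\ref{thm:main}(b).

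\begin{algorithm}[ht]
\caption{Switched rational controller design from data.}\label{alg:design}
\begin{algorithmic}[1]
\State Obtain $A,B_0,\tB$ and $c$ satisfying Assumption~\ref{ass:bound}, and specify $M$ and $\lambda$.
\State Describe $\cZ$ by~\eqref{eq:Z0} if $\tB$ is transversal, and by quantifier elimination otherwise.
\State Solve~\eqref{eq:sos} for all pairs $(p,\alpha)$, ordered by $p+\alpha$, until one is feasible.
\State Implement the sampled feedback~\eqref{eq:sampled}.
\end{algorithmic}
\end{algorithm}

\section{Examples}\label{sec:examples}
Both examples are analytical. The first shows why the controller has to switch, and the second shows why the behavior at infinity has to be analyzed.

\subsection{Scalar system: Continuous controllers are not enough}\label{sec:ex1}
Consider
\[
x_+=2x+(1+x)u+r .
\]
No controller with continuous maps $\pi_k$ satisfies~\eqref{eq:ges}, even for $r=0$. Otherwise, $x_k$ would be a continuous function of $x_0$ vanishing at $x_0=0$. If its range over $[-1,0]$ contains $-1$, then the range of $x_{k+1}$ contains $-2$ and $0$, and hence $-1$ again. So, for every $k$, some $x_0\in[-1,0]$ gives $x_k=-1$, contradicting~\eqref{eq:ges}. In particular, the program of~\cite[Thm.~2]{source} is infeasible for every degree, every denominator, and every $c$. The same obstruction applies to any design that returns a continuous controller.

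Now let $c=(1/4,1/50)$, and apply $u=-2x/(1+x)$ if $|1+x|\geq1/4$, and $u=0$ otherwise. In the first case, $|u|\leq8|x|$, so $|x_+|\leq0.41|x|$. In the second case, $|x_+|\leq2.25|x|$ and $x_+\leq1.75x<-5/4$, so the first case applies at the next step. Since $2.25\cdot0.41<1$, we have $c\in\cC$. By Proposition~\ref{prop:explicit}(b), the hierarchy~\eqref{eq:sos} with the explicit constraints~\eqref{eq:Z0} has a feasible level for this $c$.

\subsection{Three-dimensional system: Bounded sets are not enough}
Let $x=(y,s)\in\R^2\times\R$ and $u=(u_0,\bar u)\in\R\times\R^3$. With the rotation $J$ by $\pi/2$, consider the bilinear system
\[
x_+=\begin{bmatrix}2Jy+u_0(y+e_1)\\u_0\end{bmatrix}+s\bar u+r .
\]
For each sufficiently small $c$, one controller robustly and exponentially stabilizes every ball of initial states. To see this, note that $(A,B_0)$ is stabilizable. Hence there is $R_*\in(0,1]$ such that, for all small $c$, a linear feedback gives robust exponential decay from $\|x\|\leq R_*$. Assume also that $c_x+10c_u/R_*\leq1/4$.

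If $\|x_0\|>R_*$, first apply $u_0=1+\|x_0\|$ and $\bar u=0$, which gives $s\geq3/4$. Afterwards, as long as $\|x\|>R_*$, apply $u_0=0$ and $\bar u=(-2Jy,\|x\|/2)/s$. If $s\geq R_*/4$, then $\|\bar u\|\leq10\|x\|/R_*$ and $\|r\|\leq\|x\|/4$. Thus $\|x_+\|\leq3\|x\|/4$ and again $s_+\geq R_*/4$. Once $\|x\|\leq R_*$, switch permanently to the linear feedback. This gives the bound in~\eqref{eq:ges} on every ball, with a common rate and an overshoot depending on the radius.

Nevertheless, $\cC$ is empty. Suppose that $(c,M,\lambda)$ is achievable. Start at $(y_0,0)$ with $\|y_0\|\geq3$ and $c_x(\|y_0\|-1)>M+2$. At a state $(y,0)$ with $R=\|y\|\geq\|y_0\|$, the input $\bar u$ has no nominal effect. If $|u_0|>c_xR$, then $r=0$ gives
\[
\|x_+\|>c_xR(R-1)-2R>M\|y_0\|,
\]
which violates~\eqref{eq:ges}. Otherwise, $r=(0,-u_0)$ is admissible and leads to a state $(y_+,0)$. Projecting $y_+$ onto $J(y+e_1)$ gives
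\[
\|y_+\|\geq\frac{2\,y^\top(y+e_1)}{\|y+e_1\|}\geq\frac{2R(R-1)}{R+1}\geq R .
\]
The norm along this trajectory never decreases, which again violates~\eqref{eq:ges}.

\section{Conclusion}\label{sec:conclusion}
We gave a convex SOS hierarchy that characterizes the interior of the set of error bounds under which an uncertain bilinear system can be globally exponentially stabilized by a causal controller. Switching among finitely many rational laws with the denominator $\det(I_m+B(x)^\top B(x))$ suffices throughout this interior. For fixed dimensions and prescribed overshoot and rate, the global problem can be solved to accuracy $\eps$ in time polynomial in $1/\eps$. Three questions remain open here: the boundary of $\cC$ without the rank condition, a bound on the SOS degree, and the computability of the largest tolerable $c_x$ when the overshoot is not prescribed.

\end{document}
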